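# ON THE TOPOLOGICAL STABILITY OF STATIONARY SOLUTIONS OF NONLINEAR POSITIVE SEMIDEFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract** We study nonlinear positive semidefinite programs under $C^2$ perturbations of the objective and the equality constraints. Under the Mangasarian-Fromovitz condition, we prove that a stationary solution is strongly stable in Kojima's sense if and only if a continuous family of homeomorphisms carries the lower level sets near it onto those of all nearby programs. The homeomorphisms can be chosen independent of the level exactly when, in addition, the solution is positive definite or its matrix multipliers are nonzero. The objective then has a Morse normal form in topological coordinates. For programs with a compact feasible set we characterize both kinds of stability globally. Transversality, strict complementarity and local minimality are not assumed.

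**Keywords:** Nonlinear programming, semidefinite programming, strong stability, structural stability

## 1. Introduction

The following symbols are used throughout.

- $E$ : the space of real symmetric block diagonal matrices with prescribed block sizes,
- $X\bullet G$ : the trace inner product on $E$,
- $K,\ \partial K$ : the cone of positive semidefinite matrices in $E$, and its boundary,
- $\sigma(X)=\{G\in -K: G\bullet X=0\}$ : the normal cone of $K$ at $X\in K$,
- $B_\delta(X)$ : the closed ball with center $X$ and radius $\delta$,
- $\mathcal F$ : the set of all $C^2$ maps $P=(f,h):E\to\mathbf R\times\mathbf R^\ell$,
- $\|P\|$ : the supremum over $E$ of the norms of $P$, $DP$ and $D^2P$.

We identify $P=(f,h)\in\mathcal F$ with the program

$$\mathbf{Pro}(f,h):\qquad \text{minimize } f(X)\quad\text{subject to } X\in K,\ h(X)=0 .$$

Its feasible set is $M(P)$, and its lower level sets are $L^t(P)=\{X\in M(P):f(X)\le t\}$. We write $-P=(-f,h)$. A single block gives the programs of Matsumoto [14]. We allow several blocks so that
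$$P^+=(f(X)+s,\ h(X)),\qquad (X,s)\in K\times\mathbf R_+,$$
is a program of the same type.

"$P$ is near $\bar P$" means that $\|P-\bar P\|$ is small. A perturbation described only on a bounded set is understood to be multiplied by a smooth cutoff function. Cutoff functions take values in $[0,1]$.

**Definition 1.1.** A point $X\in M(P)$ is a *stationary solution* if $Df(X)+Dh(X)^*\lambda+G=O$ for some *multiplier* $(\lambda,G)\in\mathbf R^\ell\times\sigma(X)$. These points form the set $\mathrm{Stat}(P)$. The points of $\mathrm{Crit}(P)=\mathrm{Stat}(P)\cup\mathrm{Stat}(-P)$ are called *critical*.

A point $\bar X\in\mathrm{Stat}(\bar P)$ is *strongly stable* ([12], [14]) if there is $\delta^*>0$ such that, for each $\delta\in(0,\delta^*]$, every $P$ sufficiently near $\bar P$ has exactly one stationary solution $X(P)$ in $B_\delta(\bar X)$.

In [12] and [14] the norm is taken over $B_{\delta^*}(\bar X)$ only. This gives the same notion, because $C^2$ functions on a closed ball admit a bounded extension operator.

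The main theorem of [14], Theorem 2.21, derives strong stability from transversality and a positivity condition on the Hessian of the Lagrangian. Matsumoto [15] later gave an algebraic characterization for a class of transversal problems. For local minimizers, Sun [19] showed that transversality together with the strong second order sufficient condition characterizes strong regularity. Strong regularity has since been identified with the Aubin property ([2], [13]). All these results describe how one point, or one primal-dual pair, moves.

We strengthen the conclusion. We show that near a strongly stable solution a small perturbation does not change the topological type of the program, and that this property characterizes strong stability (Theorem 2.2). The only constraint qualification assumed is the Mangasarian-Fromovitz condition. Theorem 3.2 is the global version for compact feasible sets.

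The closest earlier result is due to Guddat and Jongen [6] and Jongen and Weber [10]. It characterizes stability of the lower level sets for finitely many smooth constraints, and it is the model for Theorem 3.2(i). See also [7] for feasible sets and [9] for semi-infinite programs. The stability of Morse functions on stratified spaces [17] requires nondegeneracy on every stratum. In our setting the rank stratification of the feasible set may change under perturbation (Example 2.4). To our knowledge, the characterizations of stability under a single homeomorphism, Theorems 2.2(ii) and 3.2(ii), are new even when $K$ is an orthant.

**Condition 1.2 (MF).** At $X\in M(P)$, the map $Dh(X)$ is onto, and some $W\in\ker Dh(X)$ satisfies $X+W\in\operatorname{int}K$.

This is equivalent to Condition 2.12 of [14] and to Robinson's constraint qualification. We use three standard facts ([1]).

- **(F1)** MF holds if and only if $Dh(X)^*\lambda+G=O$ with $G\in\sigma(X)$ implies $\lambda=0$.
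- **(F2)** MF is an open condition on feasible pairs $(X,P)$, and under MF the multipliers are locally bounded in $(X,P)$. Hence limits of stationary solutions and multipliers are again such, and $X(P)$ is continuous near $\bar P$.
- **(F3)** Under MF, $X$ is stationary if and only if $f(X')\ge f(X)-o(\|X'-X\|)$ for $X'\in M(P)$.

A *stratum* of $K$ is a set of matrices in $K$ whose blocks have prescribed ranks. Given $\bar X\in K$, partition matrices according to the range and kernel of $\bar X$, and put
$$\Gamma(X)=X_{22}-X_{21}X_{11}^{-1}X_{21}^T .$$
This is a submersion into a space of block diagonal matrices, whose positive semidefinite cone we call $C$. Near $\bar X$ we have $K=\Gamma^{-1}(C)$, the stratum of $\bar X$ is $\Gamma^{-1}(O)$, and
$$\sigma(X)=\{D\Gamma(X)^*N: N\in-C,\ N\bullet\Gamma(X)=0\}.$$
We therefore also write multipliers as $(\lambda,N)$.

*Transversality* (Conditions 2.14 and 2.15 of [14]) means that $(h,\Gamma)$ is a submersion at $\bar X$. Equivalently, $Dh(\bar X)^*\lambda\in\operatorname{span}\sigma(\bar X)$ only for $\lambda=0$. It implies MF. Under transversality there are $C^2$ coordinates, depending continuously on $P$, in which the program reads locally
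$$\text{minimize } F(x,\Gamma)\quad\text{subject to }(x,\Gamma)\in\mathbf R^a\times C. \tag{1}$$

**Definition 1.3.** A stationary solution $X$ is *flat* if $X\in\partial K$ and it has a multiplier with $G=O$. It is *nondegenerate* if transversality holds and, in the form (1), $D_\Gamma F\in\operatorname{int}C$ and $D_x^2F$ is nonsingular at $X$.

The condition $D_\Gamma F\in\operatorname{int}C$ is strict complementarity, which is in general much stronger than not being flat.

**Remark 1.4.** Let $\bar X\in\mathrm{Stat}(\bar P)$ satisfy MF and not be flat. Then $\mathrm{Crit}(P)=\mathrm{Stat}(P)$ near $\bar X$ for all $P$ near $\bar P$. This is clear if $\bar X\in\operatorname{int}K$. If $\bar X\in\partial K$ had a multiplier $(\lambda',G')$ for $-\bar P$, then (F1) would give $G+G'=O$, hence $G=O$. So $\bar X\notin\mathrm{Stat}(-\bar P)$, and (F2) applies.

Part (iv) of the next lemma is a version of the genericity theorem of [4].

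**Lemma 1.5.**

*(i) A nondegenerate stationary solution is strongly stable and not flat, and $X(P)$ stays nondegenerate.*

*(ii) Let MF hold at $X_0\in\mathrm{Stat}(P)$, and let $U$ be a neighborhood of $X_0$. There are programs arbitrarily near $P$, equal to $P$ outside $U$, with a nondegenerate stationary solution in $U$.*

*(iii) If $X_0$ in (ii) is flat, there are also programs arbitrarily near $P$, equal to $P$ outside $U$, with two critical points in $U$.*

*(iv) Let $B$ be a closed ball. Every $P$ has arbitrarily small compactly supported perturbations that are transversal at all feasible points of $B$, and whose critical points in $B$ are finite in number, nondegenerate, and have distinct values.*

*Proof:* (i) For nearby programs $D_\Gamma F$ stays in $\operatorname{int}C$. So their stationary solutions are given by $\Gamma=O$ and $D_xF=0$, and the implicit function theorem applies. The multiplier is unique, and $G\ne O$ at a boundary point.

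(ii) Let $(\lambda,G)$ be an extreme point of the compact convex set of multipliers. Let $\Pi$ be the orthogonal projector onto $\ker G$, and put $X_1=X_0+\varepsilon\Pi$. Then $G$ lies in the relative interior of $\sigma(X_1)\subset\sigma(X_0)$. So $X_1$ is a strictly complementary stationary solution of $P(\cdot-\varepsilon\Pi)$.

Suppose that $G'=Dh(X_0)^*\lambda'\in\operatorname{span}\sigma(X_1)$. Then $(\lambda\pm t\lambda',G\mp tG')$ are multipliers of $P$ at $X_0$ for small $t$, so $\lambda'=0$. Thus transversality holds. Adding a suitable small multiple of $\|X-X_1\|^2$ to the objective makes $X_1$ nondegenerate.

(iii) Translate as in (ii), now with a projector $\Pi\in E$ onto a hyperplane of $\ker X_0$. Then $\sigma(X_1)$ is a ray in $\sigma(X_0)$, so (F1) gives transversality. In (1) we have $C=\mathbf R_+$ and $DF(0)=0$. After adding a small quadratic form, $D^2F(0)$ and $D_x^2F(0)$ are both nonsingular.

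For small $\varepsilon'>0$, the objective $F(x,\Gamma-\varepsilon')$ has the stationary solution $(0,\varepsilon')$. By the implicit function theorem its $x$-derivative also vanishes at some $(x,0)$ near $0$. That point is stationary for this objective or for its negative.

(iv) Make $P$ polynomial on a larger ball. By Sard's theorem, after a small constant is added to $h$, the value $0$ is regular for $h$ on every stratum. This is transversality.

The triples $(X,\lambda,G)$ with $X$ feasible and $G$ in the relative boundary of $\sigma(X)$ now form a semialgebraic set of dimension less than $\dim E$. Hence, for almost all $A\in E$, every critical point of $(f-A\bullet X,h)$ is strictly complementary. For almost all $A$, the function $f-A\bullet X$ is also a Morse function on the intersection of $h^{-1}(0)$ with each stratum.

The critical set in $B$ is then compact, and it is discrete by (i) and Remark 1.4. Small bump functions, constant near each critical point, separate the values. By (F2) they create no new critical point. ∎

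## 2. Topological Stability of Stationary Solutions of the Program Pro(f,h) under the MF Condition

A family of homeomorphisms $\Phi_a$ is called *continuous* if $\Phi_a(X)$ and $\Phi_a^{-1}(X)$ are jointly continuous in $(a,X)$.

**Definition 2.1.** Let $\bar X\in\mathrm{Stat}(\bar P)$. Below, $P$ ranges over some neighborhood of $\bar P$, and $c(P)$ is some continuous real function with $c(\bar P)=0$.

(a) $\bar X$ is *structurally stable* if there is a continuous family of homeomorphisms $\Phi_{P,t}$ of $E$, $t\in\mathbf R$, with $\Phi_{\bar P,t}=\mathrm{id}$, such that
$$X\in L^t(\bar P)\iff\Phi_{P,t}(X)\in L^{t+c(P)}(P)$$
for all $(X,t)$ in a fixed neighborhood of $(\bar X,\bar f(\bar X))$.

(b) $\bar X$ is *topologically stable* if there is a continuous family of homeomorphisms $\Phi_P$ of $E$, with $\Phi_{\bar P}=\mathrm{id}$, such that for all $X$ in a fixed neighborhood of $\bar X$
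$$X\in M(\bar P)\iff\Phi_P(X)\in M(P),$$
and $f(\Phi_P(X))=\bar f(X)+c(P)$ whenever such an $X$ is feasible.

**Theorem 2.2.** *Let MF hold at $\bar X\in\mathrm{Stat}(\bar P)$, and put $d=\dim E-\ell$.*

*(i) $\bar X$ is structurally stable if and only if it is strongly stable.*

*(ii) $\bar X$ is topologically stable if and only if it is strongly stable and not flat.*

*(iii) If the conditions in (ii) hold, there are an integer $k$ and topological coordinates on $M(\bar P)$, centered at $\bar X$, in which*
$$\bar f-\bar f(\bar X)=\begin{cases}-|u|^2+|v|^2, & (u,v)\in\mathbf R^k\times\mathbf R^{d-k}, & \text{if }\bar X\in\operatorname{int}K,\\ -|u|^2+|v|^2+s, & (u,v,s)\in\mathbf R^k\times\mathbf R^{d-1-k}\times\mathbf R_+, & \text{if }\bar X\in\partial K.\end{cases}$$

Combined with Theorem 2.21 of [14], this gives the following improvement of that theorem. Any other criterion for strong stability that includes MF, such as Sun's, is improved in the same way.

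**Corollary 2.3.** *Under the hypotheses of [14, Theorem 2.21], the stationary solution is structurally stable. It is topologically stable if and only if it is positive definite or its multiplier $G$ is nonzero.*

**Example 2.4.** (a) For $2\times2$ matrices take $\bar h=\operatorname{tr}X-1$, $\bar X=\mathrm{Diag}(1,0)$ and $\bar f=\|X-\bar X\|^2$. The theorem of [14] applies, and $\bar X$ is flat. The small level curves in the disk $M(\bar P)$ are arcs. They become circles when the minimizer is moved inside, so $\Phi_{P,t}$ must depend on $t$.

(b) For $3\times3$ matrices let $\bar h=(X_{12},X_{13},X_{23},\operatorname{tr}X-1)$, $\bar X=\mathrm{Diag}(1,0,0)$ and $\bar f=\|X-2\bar X\|^2$. Here MF holds, transversality fails, and the minimizer $\bar X$ is not flat. It is strongly stable, since nearby programs have bounded multipliers and hence strictly convex Lagrangians. So it is topologically stable. However, the constraint $X_{23}=\varepsilon$ rounds off the corner $\bar X$ of the triangle $M(\bar P)$. Thus $\Phi_P$ can neither be a diffeomorphism nor preserve ranks.

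The proof of Theorem 2.2 rests on several lemmas. We write the feasible set as the epigraph of a weakly convex function, and show that its Moreau envelope is concave-convex for a splitting independent of $P$. We then compare programs by moving points along common descent curves. This use of flows is classical in singularity theory (see [11]).

**Definition 2.5.** Let $a$ range over a metric space. A family of functions $g_a$ on an open subset of $\mathbf R^m$ is *admissible* if it is jointly continuous and, locally in $(a,y)$, the functions $g_a+\frac\rho2|\cdot|^2$ are convex for a common $\rho$. A vector $\xi$ is a *descent direction* of $g_a$ at $y$ if $g_a'(y;\xi)<0$.

As for convex functions, $g_a'(y;\xi)=\max\{\langle p,\xi\rangle:p\in\partial g_a(y)\}$ is sublinear in $\xi$ and upper semicontinuous in $(a,y,\xi)$.

**Lemma 2.6.** *Let $g_a^0,g_a^1$ be admissible on an open ball $Y\subset\mathbf R^m$ and agree outside a compact set $Q\subset Y$. Let $y_a\in Q$ be continuous in $a$, with $g_a^0(y_a)=g_a^1(y_a)$. Suppose that $g_a^0$ and $g_a^1$ have a common descent direction at every $y\ne y_a$.*

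*Then there is a continuous family of homeomorphisms $\omega_a$ of $\mathbf R^m$, fixing $y_a$ and all points outside $Q$, with $g_a^1\circ\omega_a=g_a^0$. It satisfies $\omega_a=\mathrm{id}$ whenever $g_a^0=g_a^1$.*

*Proof:* A locally Lipschitz partition of unity on $\mathcal O=\{(a,y):y\in Y\setminus\{y_a\}\}$ gives a field $\xi(a,y)$ of common descent directions. Multiply it by $\operatorname{dist}(y,\{y_a\}\cup\partial Y)/(1+|\xi|)$. Its flow $\varphi_a^t$ is then complete on $Y\setminus\{y_a\}$ and jointly continuous.

Both functions decrease strictly along orbits, at a rate bounded away from zero on compact sets. So no half orbit stays in a compact subset of $Y\setminus\{y_a\}$. At each end of an orbit there is therefore a sequence of points that lie outside $Q$ or tend to $y_a$. Along it $g_a^0-g_a^1\to0$. By monotonicity, the two functions map the orbit onto the same open interval.

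Hence $g_a^1(\varphi_a^t(y))=g_a^0(y)$ has a unique solution $t=t(a,y)$, which is continuous by strict monotonicity. Put $\omega_a(y)=\varphi_a^{t(a,y)}(y)$. Exchanging $g^0$ and $g^1$ gives the inverse. So we obtain a homeomorphism of $\mathcal O$, which fixes every point where the two functions agree.

Put $\omega_a(y_a)=y_a$, and let $(a_n,y_n)\to(a,y_a)$. If $\omega_{a_n}(y_n)\not\to y_a$, a subsequence converges to some $y^*\in Q\setminus\{y_a\}$. Along it $y_n\to\omega_a^{-1}(y^*)\ne y_a$, a contradiction. The inverse is treated in the same way. ∎

The coordinates in the next lemma follow the nonsmooth Morse lemma of [5].

**Lemma 2.7.** *Let $e(u,v)$ be $C^1$ near a product of closed balls centered at $0$, strictly concave in $u$ and strictly convex in $v$, with $\nabla e(0)=0$. Then $(u,-v)$ is a descent direction at every $(u,v)\neq0$ in this product. Moreover, $e-e(0)=-|u'|^2+|v'|^2$ in suitable topological coordinates $(u',v')$ centered at $0$.*

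*Proof:* Concavity and convexity give $\langle\nabla_ue,u\rangle-\langle\nabla_ve,v\rangle\le e(u,0)-e(0,v)<0$.

The maximizer $u(v)$ of $e(\cdot,v)$ is continuous, and $u(0)=0$. The function $b(v)=e(u(v),v)$ is strictly convex and has its minimum at $0$. Put
$$u'=\sqrt{b(v)-e(u,v)}\ \frac{u-u(v)}{|u-u(v)|},\qquad v'=\sqrt{b(v)-b(0)}\ \frac v{|v|},$$
with the value $0$ where a denominator vanishes. This map is continuous and injective. By invariance of domain it is a chart. ∎

We next introduce charts. Let $X_0\in M(\bar P)$, and suppose that $(\bar f,\bar h)$ is a submersion at $X_0$. Identify $\ker D(\bar f,\bar h)(X_0)$ with $\mathbf R^m$, and let $\pi$ be a linear projection of $E$ onto it. Put
$$\alpha_P(X)=(y,\tau,\eta)=\big(\pi(X-X_0),\ f(X)-\bar f(X_0),\ h(X)\big).$$
If $X_0\in\operatorname{int}K$ is a critical point satisfying MF, we take $\mathbf R^m=\ker D\bar h(X_0)$ and omit $\tau$.

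These formulas are used on a small ball $B_0$ around $X_0$. Outside $B_0$ we cut off the difference between $\alpha_P$ and the linearization of $\alpha_{\bar P}$. For $P$ near $\bar P$ this makes $\alpha_P$ a $C^2$ diffeomorphism defined on all of $E$. Its inverse depends continuously on $P$, in $C^2$ on compact sets. If two programs agree outside $U\subset B_0$, so do their charts. All coordinate boxes below lie inside $\alpha_P(B_0)$.

In Lemmas 2.8–2.12, $X_0=\bar X$ is a strongly stable stationary solution that satisfies MF and is not flat. We normalize $\bar f(\bar X)=0$ and take $B_0\subset B_{\delta^*}(\bar X)$ so small that (F2) applies on it.

**Lemma 2.8.** *For a suitable $\pi$ there are an open ball $Y\subset\mathbf R^m$ centered at $0$, an open ball $V$ centered at $\bar P$, positive constants $\delta,L,\rho,c_0,r$, and an admissible family $g_P$ $(P\in V)$ on $3Y$ with the following properties.*

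*(a) $g_P$ is $L$-Lipschitz, and $g_P+\frac\rho2|\cdot|^2$ is convex.*

*(b) If $\bar X\in\partial K$, then $|g_P|\le\delta$, and a point $(y,\tau,0)$ with $y\in3Y$, $|\tau|<2\delta$ is feasible for $P$ if and only if $\tau\ge g_P(y)$. If $\bar X\in\operatorname{int}K$, then $(y,0)$ is feasible and has objective value $g_P(y)$.*

*(c) For $|p|<r$ there is exactly one $y=y(P,p)\in3Y$ with $p\in\partial g_P(y)$. It lies in $\frac18Y$, is continuous in $(P,p)$, vanishes at $(\bar P,0)$, and satisfies $|p-p'|\ge c_0|y(P,p)-y(P,p')|$.*

*Proof:* Parts (a) and (b) are clear in the interior case. Let $\bar X\in\partial K$, and take $W$ from MF. Since $G\ne O$,
$$D\bar f(\bar X)\bullet W=-G\bullet(\bar X+W)>0.$$
So $(\bar f,\bar h)$ is a submersion, and we may choose $\pi$ with $\pi W=0$.

The family $\Theta_P(y,\tau)=-\lambda_{\min}(\alpha_P^{-1}(y,\tau,0))$ is admissible, because $-\lambda_{\min}$ is convex and Lipschitz. At $(\bar P,0)$ the $\tau$-direction corresponds to a positive multiple of $W$. So $\Theta_P$ decreases in $\tau$ at a rate at least $\kappa>0$ nearby. Its zero set is therefore the graph of a uniformly Lipschitz function $g_P$, continuous in $P$. This gives (b).

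At the convex combination with weights $t,1-t$ of two points of the graph, $\Theta_P\le\rho' t(1-t)|y_1-y_2|^2$ for a uniform $\rho'$. Hence $g_P$ violates the convexity inequality by at most $\kappa^{-1}$ times this amount. This gives (a).

Let $q(y)$ be a polynomial of degree at most two. By (F3), the stationary solutions of $(f-q(y),h)$ in the box correspond to the solutions of $\nabla q(y)\in\partial g_P(y)$. Linear $q$, strong stability and (F2) give all of (c) except the inequality.

Suppose that $p\in\partial g_P(y)$, $p'\in\partial g_P(y')$ and $|p-p'|<c_0|y-y'|$. A multiple of a reflection is a symmetric matrix $A$ with $A(y'-y)=p'-p$ and operator norm less than $c_0$. Take $q$ with $\nabla q=p+A(\cdot-y)$. The perturbed program has two stationary solutions in $B_0$. This is impossible when $c_0$, $r$ and $V$ are small. ∎

Put $y_P=y(P,0)$. In the next three lemmas $\bar X\in\partial K$. For small $\mu\in(0,1]$ with $\mu\rho\le\frac12$, consider the Moreau envelope
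$$e_P(z)=\min_{y\in\operatorname{cl}(2Y)}\Big\{g_P(y)+\frac1{2\mu}|y-z|^2\Big\},\qquad z\in\tfrac32Y .$$
The minimizer is unique and interior. The following facts are standard ([18]). The gradient $\nabla e_P$ is Lipschitz, uniformly in $P$, and is continuous in $(P,z)$. Moreover,
$$p=\nabla e_P(z)\iff p\in\partial g_P(z-\mu p),\qquad |\nabla e_P|\le L,\qquad 0\le g_P-e_P\le\tfrac12\mu L^2. \tag{2}$$
A *Hessian* of $e_P$ is the derivative of $\nabla e_P$ at a point where it exists. Its *index* is the number of its negative eigenvalues.

The *critical groups* of a function $e$ at $z$ are $H_*(\{e\le e(z)\},\{e\le e(z)\}\setminus\{z\})$. They are constant along a $C^1$-continuous path of functions on a closed ball whose center is the only critical point of each function ([3], [8, Corollary 4.10]). For a nonsingular quadratic form of index $j$ they are $\mathbf Z$ in degree $j$ and zero otherwise. Using them to keep the index of nonsmooth Hessians constant is an idea of Guerra and Tione [8]. For definable Moreau envelopes see also [16].

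**Lemma 2.9.** *There are an integer $k$ and $c_1>0$ such that the following holds for all $P\in V$.*

*(i) Every Hessian of $e_P$ at a point where $|\nabla e_P|<r$ has index $k$, and its eigenvalues have modulus at least $c_1$.*

*(ii) Suppose that $\nabla e_P(0)=0$, and that $e_P$ and a nonsingular quadratic form of index $j$ have a common descent direction at every small $z\ne0$. Then $j=k$.*

*Proof:* For $|p|<r$, the only critical point of $e_P-\langle p,\cdot\rangle$ is $z(P,p)=y(P,p)+\mu p$. Translating it to the origin shows that its critical groups do not depend on $(P,p)$. In the situation of (ii), the linear homotopy shows that they are those of the quadratic form.

Since $z(P,\cdot)$ is $(c_0^{-1}+1)$-Lipschitz, a Hessian $S$ as in (i) satisfies the eigenvalue bound with $c_1=(c_0^{-1}+1)^{-1}$. After tilting and translating, $-Sz$ is a common descent direction of $e_P$ and $\langle Sz,z\rangle$ for small $z\ne0$. So the index of $S$ is the degree $k$ of the only nonzero critical group. Such Hessians exist by Rademacher's theorem. ∎

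Put $T=\ker D\bar h(\bar X)\cap\ker D\Gamma(\bar X)$. By stationarity, $T\subset\mathbf R^m$. For a multiplier $(\lambda,N)$, the *Lagrangian* is $\mathcal L=f+\langle\lambda,h\rangle+N\bullet\Gamma$. By (F2), we may take $\mu$ so small that $\mu\|D^2\mathcal L(\bar X)\|\le\frac12$ for all multipliers at $\bar X$ of programs in $V$.

The next lemma parallels Kojima's result [12] that a strongly stable solution satisfying MF but not LICQ is a minimizer.

**Lemma 2.10.** *If $k\ge1$, then transversality holds at $\bar X$, and $D^2\mathcal L(\bar X)$ has index $k$ on $T$.*

*Proof:* *Step 1.* Let $P\in V$ satisfy $f(\bar X)=0$ and have $\bar X$ as a stationary solution, with a multiplier $(\lambda^\circ,N^\circ)$ such that $N^\circ\in-\operatorname{int}C$. Assume that $T_P=\ker D(h,\Gamma)(\bar X)$ is contained in $T$. Write $z=z'+z''$ according to $\mathbf R^m=T_P\oplus T_P^\perp$. We claim that
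$$\nabla e_P(z)=H_z(I+\mu H_z)^{-1}z'+\mu^{-1}z''+o(|z|), \tag{3}$$
where $H_z$ is the compression to $T_P$ of $D^2\mathcal L(\bar X)$ for some multiplier of $P$ at $\bar X$, which may depend on $z$.

Put $p=\nabla e_P(z)$, $y=z-\mu p$ and $X=\alpha_P^{-1}(y,g_P(y),0)$. Then $p$, $y$ and $X-\bar X$ are $O(|z|)$. Weak convexity gives
$$f(X)=g_P(y)\le\langle p,y\rangle+\tfrac\rho2|y|^2=O(|z|^2).$$
Stationarity of $\bar X$ gives $f(X)+N^\circ\bullet\Gamma(X)=O(|z|^2)$. Since $\Gamma(X)\in C$ and $N^\circ\in-\operatorname{int}C$, it follows that $\Gamma(X)=O(|z|^2)$. Also $h(X)=0$, so $X-\bar X$ is within $O(|z|^2)$ of $T_P$. Thus
$$y''=O(|z|^2),\qquad X-\bar X=y'+O(|z|^2).$$

The point $X$ is stationary for the program tilted by $p$. So $D\mathcal L(X)=\langle p,\pi\,\cdot\rangle$ for some $(\lambda,N)$. By (F2), this pair approaches the multiplier set of $P$ at $\bar X$ as $z\to0$. For every $(\lambda,N)$, the derivative $D\mathcal L(\bar X)$ vanishes on $T_P$. Taylor's formula therefore gives $p'=H_zy'+o(|z|)$. Together with $z=y+\mu p$, this proves (3).

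*Step 2.* Let $j=\dim T$, and let $i$ be the codimension of $D\bar h(\bar X)(\ker D\Gamma(\bar X))$ in $\mathbf R^\ell$. Transversality means $i=0$. Take any multiplier $(\lambda,N)$ of $\bar P$, and any subspace $T'\subset T$ of dimension $\max\{j-i,0\}$.

Choose a linear map $A$ from $E$ into a complement of $D\bar h(\bar X)(\ker D\Gamma(\bar X))$, with $T\cap\ker A=T'$. Put $h=\bar h+\varepsilon A(X-\bar X)$. Add to $\bar f$ a linear function of $X-\bar X$, of size $O(\varepsilon)$, so that $(\lambda,N-\varepsilon I)$ is a multiplier. Step 1 applies with $T_P=T'$.

If $j\le i$, then (3) gives the Hessian $\mu^{-1}I$, contrary to $k\ge1$. So $j>i$. Counting dimensions shows that $P$ is transversal, so its multiplier is unique and $H_z$ is constant. By (3) and Lemma 2.9(i), $H_z$ has index $k$ and eigenvalues of modulus at least $c_1/2$. Letting $\varepsilon\to0$, we obtain:

(∗) For every multiplier of $\bar P$, the form $D^2\mathcal L(\bar X)$ is nonsingular of index $k$ on every $(j-i)$-dimensional subspace of $T$.

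*Step 3.* It remains to exclude $i\ge1$. Suppose that $i\ge1$. A nonzero isotropic vector in $T$ would lie in a $(j-i)$-dimensional subspace of $T$ that is orthogonal to it with respect to the form. This contradicts (∗). So the form is definite on $T$. Since $k\ge1$, it is negative definite for every multiplier, and $k=j-i$.

Now repeat the perturbation with $A=0$, so that $T_P=T$. By (F2), the operators $H_z$ are uniformly negative definite for small $\varepsilon$. By (3), $z'-z''$ is a common descent direction of $e_P$ and $-|z'|^2+|z''|^2$ for small $z\neq 0$. Lemma 2.9(ii) gives $k=j$, a contradiction. ∎

**Lemma 2.11.** *For each sufficiently small $\mu$ there are a splitting $\mathbf R^m=\mathcal U\oplus\mathcal V$ and a neighborhood of $0$ on which, for all $P$ near $\bar P$, the function $e_P$ is strictly concave along $\mathcal U$ and strictly convex along $\mathcal V$.*

*Proof:* By mollification, it suffices to show that the Hessians $S$ near $(\bar P,0)$ are uniformly negative on $\mathcal U$ and uniformly positive on $\mathcal V$. If $k=0$, take $\mathcal U=\{0\}$ and use Lemma 2.9.

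Let $k\ge1$. By Lemma 2.10, $\bar P$ has a unique multiplier. Form the Lagrangian $\mathcal L_P$ of every $P$ with this fixed pair. Let $H$ be the compression of $D^2\mathcal L_{\bar P}(\bar X)$ to $\mathbf R^m$. Let $T^-\subset T$ be a subspace of maximal dimension on which $H$ is negative definite. It has dimension $k$ and can be chosen independently of $\mu$. So for small $\mu$,
$$\langle Hw,(I+\mu H)w\rangle<0\qquad(0\ne w\in T^-). \tag{4}$$

Let $\Pi_P(X)$ be the orthogonal projector onto $\ker D(h,\Gamma)(X)$. By transversality it is $C^1$ in $X$, and it depends continuously on $P$ in the $C^1$ sense. Attach $p,y,X$ to $z$ as in the preceding proof. Applying the stationarity equation at $X$ to $\Pi_P(X)w$ gives
$$D\mathcal L_P(X)\bullet\Pi_P(X)w=\langle p,\pi\Pi_P(X)w\rangle\qquad(w\in T^-). \tag{5}$$

Subtract the equations (5) for two points $z$ and $z+\Delta z$. Let $o(1)$ denote quantities that tend to zero as $P\to\bar P$ and both points tend to $0$. The increments $\Delta p,\Delta y,\Delta X$ are $O(|\Delta z|)$. Weak convexity gives
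$$|\Delta g_P|\le(|p|+|\Delta p|+\rho|\Delta y|)\,|\Delta y|,$$
so $\Delta X=\Delta y+o(1)|\Delta z|$. Since $D\mathcal L_{\bar P}(\bar X)=O$ and $\Pi_{\bar P}(\bar X)w=w$, we obtain
$$\langle H\Delta y,w\rangle=\langle\Delta p,w\rangle+o(1)|\Delta z||w|.$$
Substituting $\Delta y=\Delta z-\mu\Delta p$ shows that every Hessian satisfies
$$S(I+\mu H)w=Hw+o(1)|w|\qquad(w\in T^-). \tag{6}$$

Put $\mathcal U=(I+\mu H)T^-$ and $\mathcal V=(HT^-)^\perp$. By (4) these spaces are complementary, and $\dim\mathcal U=k$. By (4) and (6), the form $S$ is uniformly negative on $\mathcal U$, and its mixed block is $o(1)$. By Lemma 2.9, its block diagonal part then has index $k$ and eigenvalues bounded away from zero. Hence $S$ is uniformly positive on $\mathcal V$. ∎

We now allow $\bar X\in\operatorname{int}K$ again. Put $Q=\operatorname{cl}(\frac12Y)$.

**Lemma 2.12.** *(i) In suitable topological coordinates centered at $0$, $g_{\bar P}=-|u|^2+|v|^2$.*

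*(ii) Consider the pairs $(P_0,P_1)$ near $(\bar P,\bar P)$ such that $g_{P_0}=g_{P_1}$ outside $Q$ and $g_{P_0}(y_{P_0})=g_{P_1}(y_{P_1})$. There is a continuous family of homeomorphisms $\omega$ of $\mathbf R^m$, indexed by these pairs, with $g_{P_1}\circ\omega=g_{P_0}$. Each $\omega$ is the identity outside $Q$, and $\omega=\mathrm{id}$ if $P_0=P_1$.*

*Proof:* Take a cutoff $\chi$ supported in $\frac12Y$ and equal to $1$ on $\frac14Y$.

If $\bar X\in\operatorname{int}K$, then $D^2g_{\bar P}(0)$ is nonsingular by Lemma 2.8(c). So $g_P$ itself has the property stated in Lemma 2.11. In this case put $\hat g_P=g_P$ and $\omega_P=\mathrm{id}$.

If $\bar X\in\partial K$, put $\hat g_P=(1-\chi)g_P+\chi e_P$, an admissible family. Let $z\ne y_P$, so that $p=\nabla e_P(z)\ne0$. For $q\in\partial g_P(z)$, weak convexity and (2) give $\langle q-p,\mu p\rangle\ge-\rho\mu^2|p|^2$. Therefore
$$g_P'(z;-p)\le-\tfrac12|p|^2,\qquad \hat g_P'(z;-p)\le-\tfrac12|p|^2+\tfrac12\mu L^2|\nabla\chi(z)|\,|p| .$$
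If $\nabla\chi(z)\ne0$ and $\mu$ is small, then $z-\mu p\notin\frac18Y$, so $|p|\ge r$. Fix $\mu$ so small that also $\mu L^2\max|\nabla\chi|<r$. Then $-p$ is a common descent direction. Since $e_P(y_P)=g_P(y_P)$, Lemma 2.6 gives $\omega_P$ with $\hat g_P\circ\omega_P=g_P$.

In both cases, (i) now follows from Lemma 2.7.

For $P$ near $\bar P$, the map $\theta_P(y)=y+\chi(y)y_P$ is a diffeomorphism. By Lemmas 2.7 and 2.11, all the functions $\hat g_P\circ\theta_P$ have the descent direction $(u,-v)$ on a fixed punctured neighborhood of $0$. On the compact remainder of $\operatorname{cl}Y$, the function $\hat g_{\bar P}$ has a descent direction at each point. By upper semicontinuity and compactness, there is at each such point one direction that works for all $P$ in a fixed neighborhood of $\bar P$.

Lemma 2.6 now gives $\omega'$ with $\hat g_{P_1}\circ\theta_{P_1}\circ\omega'=\hat g_{P_0}\circ\theta_{P_0}$. Take
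$$\omega=\omega_{P_1}^{-1}\circ\theta_{P_1}\circ\omega'\circ\theta_{P_0}^{-1}\circ\omega_{P_0}.\qquad∎$$

**Proposition 2.13.** *Let MF hold at $X_0\in M(\bar P)$. Suppose that $X_0$ is either not critical, or a strongly stable, non-flat stationary solution of $\bar P$ or of $-\bar P$. Let $U$ be a sufficiently small neighborhood of $X_0$.*

*Consider the pairs $(P_0,P_1)$ near $(\bar P,\bar P)$ that agree outside $U$ and, if $X_0$ is critical, have equal values at their critical points near $X_0$. There is a continuous family of homeomorphisms $\Phi$ of $E$, indexed by these pairs, with $\Phi=\mathrm{id}$ for $P_0=P_1$, such that*
$$\Phi(M(P_0))=M(P_1),\qquad f_1\circ\Phi=f_0\ \text{ on }M(P_0).$$
*Unless $X_0$ is a critical point in $\operatorname{int}K$, the last identity holds on all of $E$.*

*Proof:* If $X_0$ is not critical, (F1) shows that the constraint map $(\bar f-\bar f(X_0),\bar h)$ satisfies MF at $X_0$. So the charts $\alpha_P$ exist in every case.

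We take a box $\mathcal B$ centered at $0$, specified below, and $U$ so small that $\alpha_P(U)\subset\frac12\mathcal B$. Then $\alpha_{P_0}^{-1}=\alpha_{P_1}^{-1}$ outside $\frac12\mathcal B$. We put
$$\Phi=\alpha_{P_1}^{-1}\circ\Omega\circ\alpha_{P_0},$$
where $\Omega$ changes only $y$ and is the identity outside $\mathcal B$. When $\tau$ is a coordinate, $f_1\circ\Phi=f_0$ then holds on $E$. In that case it suffices that $\Omega$ match the two feasible sets in $\mathcal B$.

(a) *$X_0\in\operatorname{int}K$ is not critical.* Take a box corresponding to a subset of $K$, and $\Omega=\mathrm{id}$.

(b) *$X_0\in\partial K$ is not critical.* Some $W\in\mathbf R^m$ has $X_0+W\in\operatorname{int}K$. Use it as the $y_1$-direction. As in Lemma 2.8, in a box $\mathcal B=(-2\delta,2\delta)\times\mathcal B'$ the cone $K$ is given by $y_1\ge\zeta_P(y_2,\dots,y_m,\tau,\eta)$, where $\zeta_P$ is jointly continuous and $|\zeta_P|\le\delta$.

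On each $y_1$-segment, let $\Omega$ fix the endpoints, send $\zeta_{P_0}$ to $\zeta_{P_1}$, and be affine in between. Since $\zeta_{P_0}=\zeta_{P_1}$ outside $\frac12\mathcal B'$, this map extends by the identity.

(c) *$X_0\in\partial K$ is critical.* Changing the sign of the objectives if necessary, assume $X_0\in\mathrm{Stat}(\bar P)$. Take $\mathcal B=Y\times(-2\delta,2\delta)\times Z$ with a small ball $Z\subset\mathbf R^\ell$. Then $g_{P_0}=g_{P_1}$ outside $Q$, and Lemma 2.12 gives $\omega$.

Let $\omega^t(y)=t\,\omega(y/t)$ for $0<t\le1$, and $\omega^0=\mathrm{id}$ (Alexander's isotopy). Take a cutoff $\beta(\tau,\eta)$ supported in $(-2\delta,2\delta)\times Z$ and equal to $1$ on $[-\delta,\delta]\times\{0\}$. Put
$$\Omega(y,\tau,\eta)=(\omega^{\beta(\tau,\eta)}(y),\tau,\eta).$$
Since $|g_P|\le\delta$, this matches the two epigraphs in $\{\eta=0\}$.

(d) *$X_0\in\operatorname{int}K$ is critical.* Use the formula of (c) without $\tau$. It preserves $\{\eta=0\}$, and it matches the objectives there because $g_{P_1}\circ\omega=g_{P_0}$. ∎

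For the converse implications we need a topological invariant. Call $X\in M(P)$ *ordinary* if some open neighborhood of $X$ in $M(P)$ is homeomorphic to a product $A\times J$, with $J$ an open interval, in such a way that $f$ becomes the projection to $J$. Call $X$ *essential* otherwise.

**Lemma 2.14.** *Let MF hold at $X\in M(P)$. If $X$ is not critical, it is ordinary. If $X$ is a strongly stable, non-flat stationary solution of $P$ or $-P$, it is essential.*

*Proof:* The first assertion follows from the descriptions in cases (a) and (b) above. In case (b), replace $y_1$ by $y_1-\zeta_P$.

At an ordinary point, the critical groups of $f|_{M(P)}$ vanish. Indeed, both spaces of the local pair retract by deformation onto a slice $A\times\{t\}$ with $t<f(X)$.

For the second assertion we may assume $X\in\mathrm{Stat}(P)$. Lemmas 2.8(b) and 2.12(i), with $s=\tau-g_P(y)$ in the boundary case, give the normal form of Theorem 2.2(iii). Shrinking $(v,s)$ to zero retracts the local pair onto $(\mathbf R^k,\mathbf R^k\setminus\{0\})$, whose homology is not zero. ∎

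**Proof of Theorem 2.2:** Part (iii) was obtained in the last proof.

*Sufficiency in (ii).* Put $c(P)=f(X(P))-\bar f(\bar X)$. Take $U$ from Proposition 2.13, and a cutoff $\chi$ supported in $U$ and equal to $1$ near $\bar X$. Apply the proposition to $P_0=\bar P$ and
$$P_1=\bar P+\chi\cdot\big((f-c(P),h)-\bar P\big).$$
For $P$ near $\bar P$, the resulting $\Phi_P$ maps a fixed neighborhood of $\bar X$ into $\{\chi=1\}$. So it is as required.

*Sufficiency in (i).* The point $(\bar X,0)$ is a boundary stationary solution of $\bar P^+$. It satisfies MF, and it is not flat, because the $s$-component of $G$ is $-1$.

For programs near $\bar P^+$, (F2) shows that this component stays near $-1$. Their stationary solutions near $(\bar X,0)$ are therefore exactly those of their restrictions to $s=0$. So $(\bar X,0)$ is strongly stable.

Apply the preceding construction to $\bar P^+$ and $P^+$. It gives homeomorphisms $\Phi_P$ of $E\times\mathbf R$ with $f_1\circ\Phi_P=\bar f+s$ everywhere. Since $\partial f_1/\partial s\ge\frac12$, every level set of $f_1$ is a graph over $E$. Hence
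$$\Phi_{P,t}(X)=\text{the $E$-component of }\Phi_P(X,\,t-\bar f(X)) \tag{7}$$
is a continuous family of homeomorphisms of $E$.

Now $X\in L^t(\bar P)$ if and only if $(X,t-\bar f(X))\in M(\bar P^+)$. For $(X,t)$ near $(\bar X,\bar f(\bar X))$, the image $(X',s')$ of this point satisfies $f(X')+s'=t+c(P)$. So the image is feasible if and only if $X'\in L^{t+c(P)}(P)$.

*Necessity in (i) and (ii).* We treat both parts together with the following notation.

- For (i), put $\mathcal S(P)=\mathrm{Stat}(P)$ and $\Sigma(P)=\{X:(X,0)\text{ is essential for }P^+\}$.
- For (ii), put $\mathcal S(P)=\mathrm{Crit}(P)$, and let $\Sigma(P)$ be the set of essential points of $P$.

Since $\mathrm{Crit}(P^+)=\mathrm{Stat}(P)\times\{0\}$, Lemmas 1.5(i) and 2.14 show, wherever MF holds, that
$$\{\text{nondegenerate points of }\mathcal S(P)\}\subset\Sigma(P)\subset\mathcal S(P). \tag{8}$$

The set $\{(X,t):X\in L^t(P)\}$ with the function $t$ is a copy of $M(P^+)$ with its objective. So in both parts the given homeomorphisms match essential points near the base point. They and their inverses tend to the identity, locally uniformly, as $P\to\bar P$.

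Comparing $\bar P$ with a program from Lemma 1.5(iv) shows that $\Sigma(\bar P)$ is finite near $\bar X$. Choose a small $\delta^*$ with $\Sigma(\bar P)\cap B_{3\delta^*}(\bar X)\subset\{\bar X\}$. For $P$ near $\bar P$, the set $\Sigma(P)\cap B_{2\delta^*}(\bar X)$ is then empty if $\bar X\notin\Sigma(\bar P)$. Otherwise it is a single point, which tends to $\bar X$ as $P\to\bar P$. Lemma 1.5(ii) and (8) exclude the first alternative.

If $\mathcal S(P)$ had two points in $B_{\delta^*}(\bar X)$, Lemma 1.5(ii) applied in disjoint neighborhoods would produce two points of $\Sigma$ in $B_{2\delta^*}(\bar X)$. So $\mathcal S(P)\cap B_{\delta^*}(\bar X)$ is a single point, which tends to $\bar X$.

In part (i) this is strong stability. In part (ii), Lemma 1.5(iii) shows that $\bar X$ is not flat, and Remark 1.4 then gives strong stability. ∎

## 3. Topological Stability of the Program Pro(f,h) with a Compact Feasible Set

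Let $M(\bar P)$ be compact, and let $B$ be a closed ball containing it in its interior. In this section, the feasible sets, lower level sets and critical sets of perturbed programs on $E$ are taken inside $B$. For $P$ sufficiently near $\bar P$, they lie in any prescribed neighborhood of $M(\bar P)$.

**Definition 3.1.** The program $\bar P$ is *structurally stable* (cf. [6]) if for every $P$ near $\bar P$ there are an increasing homeomorphism $\psi$ of $\mathbf R$ and a continuous family of homeomorphisms $\Phi_t$ of $E$ with
$$\Phi_t(L^t(\bar P))=L^{\psi(t)}(P)\qquad(t\in\mathbf R).$$
It is *topologically stable* if $\Phi_t=\Phi$ can be chosen independent of $t$. This means that $\Phi(M(\bar P))=M(P)$ and $f\circ\Phi=\psi\circ\bar f$ on $M(\bar P)$.

No continuity in $P$ is required here.

**Theorem 3.2.** *Let $M(\bar P)$ be compact.*

*(i) $\bar P$ is structurally stable if and only if MF holds on $M(\bar P)$, every stationary solution is strongly stable, and $\bar f$ is injective on $\mathrm{Stat}(\bar P)$.*

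*(ii) $\bar P$ is topologically stable if and only if MF holds on $M(\bar P)$, every stationary solution of $\bar P$ and of $-\bar P$ is strongly stable and not flat, and $\bar f$ is injective on $\mathrm{Crit}(\bar P)$.*

*When the conditions of (i) or (ii) hold, the corresponding homeomorphisms can be chosen continuous in $P$ and equal to the identity at $\bar P$.*

By Lemma 1.5, every program with a compact feasible set is therefore a limit of topologically stable programs.

The necessity of MF comes from the next lemma. Its model for finitely many constraints is in [7].

**Lemma 3.3.** *If $M(P)$ is homeomorphic to $M(\bar P)$ for all $P$ near $\bar P$, then MF holds on $M(\bar P)$.*

*Proof:* Approximating $\bar h$ by a polynomial map shows that $M(\bar P)$ is homeomorphic to a compact semialgebraic set. So all the sets $M(P)$ have the same finite Euler characteristic $\mathrm{Eu}$.

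Suppose that MF fails at $X_0$. We have $\ell\le\dim E$, since otherwise adding a generic small constant to $\bar h$ would empty the feasible set. By (F1), the cone $\Lambda=\{\lambda:-Dh(X_0)^*\lambda\in\sigma(X_0)\}$ contains some $\lambda\ne0$. We perturb $Dh(X_0)$ slightly, keeping $h(X_0)=0$.

- If $X_0\in\operatorname{int}K$, we make its corank exactly one. Then $\Lambda$ is a line.
- If $X_0\in\partial K$, we first make $-Dh(X_0)^*\lambda$ a nonzero element of $\sigma(X_0)$. We then make $Dh(X_0)^*$ injective by changing it on $\lambda^\perp$. Then $\Lambda$ is a nonzero pointed closed convex cone.

In both cases some hyperplane meets $\Lambda$ only in $0$. After a linear change of the constraints, this hyperplane is $\{\lambda_1=0\}$, and $\Lambda$ contains a vector with $\lambda_1=1$. So $X_0$ is a stationary solution, satisfying MF, of the program with objective $h_1$ and constraints $h_2,\dots,h_\ell$.

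By Lemma 1.5(i) and (ii), after further small perturbations $h$ is smooth near $X_0$, and this program has a nondegenerate stationary solution $X_1$ there with $h_1(X_1)=0$. Write it in the form (1). By the classical Morse lemma, $F(x,O)=|v|^2-|u|^2$ in smooth coordinates $x=(u,v)$.

Along each ray of $C$, the function $F$ increases at a rate bounded away from zero. So we may replace $\Gamma$ by the topological coordinate $\Gamma'=(F(x,\Gamma)-F(x,O))\,\Gamma/\|\Gamma\|\in C$. The feasible set $M$ of the full system $h=0$ then reads, near $X_1$,
$$|v|^2+\|\Gamma'\|=|u|^2 .$$

Take a cutoff $\chi$ supported in the chart and equal to $1$ near $X_1$. Take a nonincreasing cutoff $\beta$ on $\mathbf R_+$, equal to $1$ near $0$. Choose its support so small that $\chi=1$ at all points of the chart where $F\le0$ and $\beta(|u|^2)>0$. Adding $\varepsilon\chi\beta(|u|^2)$ to $h_1$ gives a feasible set $M'$. It differs from $M$ only near $X_1$, where it reads
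$$|v|^2+\|\Gamma'\|=|u|^2-\varepsilon\beta(|u|^2).$$

If there is no variable $u$, then $M'$ is $M$ with an isolated point removed. Otherwise, the substitution
$$u\mapsto\sqrt{|u|^2-\varepsilon\beta(|u|^2)}\ \frac u{|u|}$$
identifies $M$ with the quotient $M'/S$, where $S=\{|u|^2=\varepsilon,\ v=0,\ \Gamma'=O\}$. The sphere $S$ is a deformation retract of a neighborhood in $M'$.

In either case $\mathrm{Eu}(M)-\mathrm{Eu}(M')=1-\mathrm{Eu}(S)=\pm1$, with $S=\emptyset$ in the first case. This is a contradiction. ∎

**Proof of Theorem 3.2:** We may assume $M(\bar P)\ne\emptyset$.

*Sufficiency in (ii).* The set $\mathrm{Crit}(\bar P)$ is compact and discrete, say $\{X_1,\dots,X_\nu\}$. Let $X_i(P)$ be the continuations of these points. Take cutoffs $\beta_i$ on $\mathbf R$ with disjoint supports, equal to $1$ near $\bar f(X_i)$, and put
$$\psi_P(t)=t+\sum_i\beta_i(t)\big(f(X_i(P))-\bar f(X_i)\big).$$
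For $P$ near $\bar P$ this is an increasing diffeomorphism. The program $P'=(\psi_P^{-1}\circ f,h)$ has the critical points $X_i(P)$, with the unperturbed values $\bar f(X_i)$.

Cover $M(\bar P)$ by finitely many open sets $U_1,\dots,U_n\subset B$ from Proposition 2.13, such that each $X_i$ lies only in its own set. Take smooth $\chi_j\ge0$, compactly supported in $U_j$, whose sum is $1$ near $M(\bar P)$. Put
$$P^{(j)}=\bar P+(\chi_1+\dots+\chi_j)(P'-\bar P),\qquad j=0,\dots,n.$$
The programs $P^{(j-1)}$ and $P^{(j)}$ agree outside $U_j$. Near $X_i$, each of them equals $\bar P$ or $P'$, so their critical values agree. Proposition 2.13 therefore applies to each consecutive pair.

For $P$ near $\bar P$, the program $P^{(n)}$ has the feasible set $M(P)$ and equals $P'$ there. The composition of the $n$ homeomorphisms is the required $\Phi$.

*Sufficiency in (i).* Define $\psi_P$ from the finitely many stationary solutions. By the proof of Theorem 2.2(i), all critical points of $\bar P^+$ are strongly stable, non-flat boundary points.

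Put $t_1=\max_{M(\bar P)}\bar f+1$ and $R=t_1-\min_{M(\bar P)}\bar f+1$. Apply the construction above to $\bar P^+$ and $P'=(\psi_P^{-1}\circ(f+s),h)$, covering the compact set $M(\bar P)\times[0,R]$. We obtain homeomorphisms $\Phi_P$ of $E\times\mathbf R$ that match the feasible sets of $\bar P^+$ and $P^{(n)}$, and match their objectives everywhere.

For $P$ near $\bar P$, the feasible points of $P^{(n)}$ with value at most $t_1$ lie where $\sum\chi_j=1$. The same holds for those of $P'$ over $B$. So (7) gives $\Phi_{P,t}(L^t(\bar P))=L^{\psi_P(t)}(P)$ for $t\le t_1$. For $t\ge t_1$ both lower level sets are the whole feasible sets, and we use $\Phi_{P,t_1}$.

In both parts, all the maps are continuous in $P$ and equal the identity at $\bar P$.

*Necessity.* Taking $t$ large shows that all nearby feasible sets are homeomorphic. So MF holds on $M(\bar P)$ by Lemma 3.3, and hence on $M(P)$ for $P$ near $\bar P$.

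Define $\mathcal S(P)$ and $\Sigma(P)$ as in the proof of Theorem 2.2. Stability gives a bijection from $\Sigma(\bar P)$ to $\Sigma(P)$, under which values are transformed by $\psi$. By Lemma 1.5(iv) and (8), all these sets have the same finite number $\nu$ of points, with distinct values.

If $\mathcal S(P)$ had $\nu+1$ points, Lemma 1.5(ii) and (8) would give a nearby program with $\nu+1$ points in $\Sigma$. Hence $\mathcal S(P)=\Sigma(P)$ for all $P$ near $\bar P$. In particular $\mathcal S(\bar P)=\{X_1,\dots,X_\nu\}$, with distinct values.

Choose disjoint balls $B_{2\delta^*}(X_i)\subset B$. Suppose that programs $P$ arbitrarily near $\bar P$ had two points of $\mathcal S(P)$ in $B_{\delta^*}(X_i)$. Cut the perturbation off inside $B_{2\delta^*}(X_i)$, leaving it unchanged near $B_{\delta^*}(X_i)$. The resulting program has at least $\nu+1$ points in $\mathcal S$, which is impossible.

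By (F2), for each $\delta\le\delta^*$ the $\nu$ points of $\mathcal S(P)$ lie in $\bigcup_iB_\delta(X_i)$ when $P$ is sufficiently near $\bar P$. So each of these balls contains exactly one. In part (i) this is strong stability. In part (ii), Lemma 1.5(iii) excludes flat points, and Remark 1.4 gives strong stability. ∎

## 4. Conclusions

Under the MF condition, strong stability of a stationary solution is equivalent to the persistence of the local family of lower level sets. Flatness is the only further obstruction to conjugating the program with its perturbations by a single homeomorphism. For compact feasible sets both statements have global forms, in which MF is necessary as well.

These characterizations are topological. They strengthen the conclusions of the algebraic criteria in [14] and [19], and do not replace them as tests for strong stability.

Lemmas 1.5, 2.10 and 2.11 use the facial structure of the semidefinite cone. This leaves the following question.

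**Problem 4.1.** Does Theorem 2.2(i) hold when $K$ is an arbitrary closed convex set with nonempty interior?
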